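# Self-Play with a Shared Signal Is Universal for Robustly Learning Global Nash Equilibrium in Closed Classes of Bounded-Influence Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a game between two teams, self-play (SP) can stop at a local Nash equilibrium (NE) that a coordinated opponent exploits. Population methods such as PSRO and Fictitious Cross-Play respond by training best responses against frozen opponents. We ask whether these methods, or any others, can solve a class of games that SP cannot.

We consider two teams of $N$ agents with a fixed finite action set, where one agent changes the payoff by at most $1/(2N)$. The class is arbitrary, provided it is closed under nonnegative sums and reassignment of agents. Suppose some algorithm with $2^{o(N)}$ payoff queries reaches exploitability $\alpha$ on all games within influence distance $\tau\le1$ of the class. We prove that decentralized SP with a shared random signal then reaches $\alpha+O(1/(\tau\sqrt T))$ in $T$ rounds, for every $N$.

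We also construct a policy architecture, of dimension independent of $N$, that makes the game with weight decay strongly concave–convex. Its unique local NE executes to a strategy of exploitability at most $\alpha+\varepsilon$. The SP rule and the architecture depend on the class and come from a minimax argument. For classes that are also closed under freezing a team, one explicit algorithm approaches $2\alpha$, given only a bound on interaction strength.

## 1 Introduction

Self-play is the standard way to train agents for competitive games, and in two-player zero-sum games no-regret learning justifies it. When each side is a team, that justification fails. Agents that improve their own policies separately may settle at a *local* NE, where no single agent gains by deviating. The goal is a *global* NE, where no team gains by a joint deviation.

Xu, Liang, Yu, Wang and Wu [1] made this failure precise. They gave a game in which a broad family of SP rules misses the global NE with high probability. In the same game, learning against a fixed opponent succeeds from strictly more initializations. This supports Policy-Space Response Oracles (PSRO) [2] and their own Fictitious Cross-Play (FXP), which adds a repeatedly restarted counter population to an SP learner. FXP performs well in experiments, but [1] gives no convergence theorem for it.

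Two questions remain. In which games can a global NE be learned without searching the exponentially large joint action space? And where it can, are frozen opponents and restarts needed?

In this work, we answer both questions for closed classes of bounded-influence games and for algorithms that tolerate small perturbations of the class. Section 3 defines these terms.

1. **SP is universal (Theorems 1 and 2).** The least exploitability attainable with $2^{o(N)}$ payoff queries equals a quantity that we call the *camouflage gap* of the class. Multiplicative-weights SP with a shared signal comes within $\varepsilon$ of it in a number of rounds independent of $N$, using $O(N\log N)$ queries. Thus every level of exploitability other than the threshold itself needs either nearly linear or exponentially many queries.

2. **Local NEs can be designed away (Theorem 3).** For a suitable policy architecture, policy-gradient SP with weight decay and exact gradients converges linearly from every initialization. The limit is the only local NE. Its execution strategy is within $\varepsilon$ of the optimal exploitability.

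3. **Competition reduces to cooperation (Corollary 1, Theorem 4).** If best responses to fixed opponents can be learned robustly with error $\alpha$, then SP approaches exploitability $2\alpha$. The converse is false. For classes closed under freezing a team, an explicit algorithm with a main population and a counter population approaches twice the optimal exploitability without knowing the class. It needs a bound on the interaction strength.

The number of SP rounds is polynomial in the accuracy and the tolerance. The rules in Theorems 2 and 3 are nonconstructive, and the constants in Theorems 3 and 4 are very large.

## 2 Related Work

**Learning in team games.** Our global NE is the team-correlated equilibrium of [3]. Team-PSRO [4] seeks it through cooperative best responses. Team-Fictitious Play [5] approaches it asymptotically, up to a smoothing error and without a rate. Standard gradient methods need not converge even to a local NE [6], and computing one is PPAD-complete at inverse-polynomial precision [7]. For general matrix games, Hazan and Koren [8] showed that best-response oracles do not remove the polynomial dependence on the number of pure strategies. Corollary 1 shows that this separation between responding and equilibrating disappears for robust learning of closed classes. Bounded-influence games go back to Azrieli and Shmaya [9], and shared latent variables are used for exploration in MAVEN [10].

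**Matching algorithms to obstructions.** Our lower bound adapts the hidden-partition and symmetry-gap method of Feige, Mirrokni and Vondrák [11, 12]. It replaces exact symmetry by approximate equality of Q-functions. Ene, Vondrák and Wu [13] related symmetry gaps to linear programming gaps. The aim of matching one algorithm to every class follows Raghavendra [14]. Khot, Tulsiani and Worah [15] use a minimax argument to obtain a rounding scheme from the absence of gap instances.

Our key inequality is a two-team analogue of the upper-linearizability of Pedramfar and Aggarwal [16]. Such inequalities were found for particular classes, for example in non-oblivious local search [17] and online submodular minimization [18]. We show that one exists whenever robust learning is possible.

**Designing equilibria.** Roughgarden [19] derived lower bounds on the price of anarchy from complexity lower bounds. Paccagnan and Gairing [20] showed that taxes match the computational threshold in congestion games. Theorem 3 is a result of the latter kind for every closed class of team games. Its proof uses a quadratic scoring rule. It also shares with Abbe and Sandon [21] the idea of building an architecture on which gradient training emulates another algorithm. Algorithm 2 uses an approximate form of colour refinement [22].

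## 3 Preliminary

### 3.1 Normal-Form Team Games

Fix an action set $\mathcal A$ with $k\ge2$ elements. A *game of size $N$* is a function $U:\mathcal A^N\times\mathcal A^N\to\mathbb R$, which team 1 maximizes and team 2 minimizes. There are $n=2N$ agents, and joint actions are written $z=(x,y)$. Set $s_i=1$ on team 1 and $s_i=-1$ on team 2. We extend $U$ to random actions by taking expectations.

A *team strategy* is a distribution on $\mathcal A^N$, such as the population mixture returned by PSRO or FXP. The *exploitability* of $\sigma=(\sigma_1,\sigma_2)$ is

$$e_U(\sigma)=\max_xU(x,\sigma_2)-\min_yU(\sigma_1,y).$$

A global NE is a pair with exploitability zero.

The *influence* of $U$ is

$$\|U\|=n\max\{|U(z)-U(z')|: z,z'\text{ differ in one agent}\}.$$

Any two payoffs differ by at most $\|U\|$. Hence $e_U\le\|U\|$ and $|e_U-e_{U'}|\le\|U-U'\|$.

At a product policy $\pi$, the *advantage* of agent $i$ is the rescaled difference of its Q-values,

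$$g_i(\pi;a,a')=n s_i\,[U(a,\pi_{-i})-U(a',\pi_{-i})].$$

For $i\ne j$, let $L_{ij}$ be $n$ times the largest value of

$$|U(a,b,z)-U(a',b,z)-U(a,b',z)+U(a',b',z)|,$$

where $a,a'$ are actions of $i$, $b,b'$ are actions of $j$, and $z$ lists the other actions. The *interaction strength* is $L(U)=\max_i\sum_{j\ne i}L_{ij}$. If $\|U\|\le1$, then $L(U)\le 2n$, and $L(U)\le2D$ when each agent interacts with at most $D$ others. Changing one agent at a time gives

$$|U(\pi)-U(\pi')|\le\frac{\|U\|}{n}\sum_i \mathrm{TV}(\pi_i,\pi_i'),\qquad |g_i(\pi;a,a')-g_i(\pi';a,a')|\le L(U)\max_j\mathrm{TV}(\pi_j,\pi_j'),\tag{1}$$

where TV is total variation distance.

### 3.2 Closed Classes

**Definition 1 (Closed Class).** A nonempty set $\mathcal G$ of games, of any sizes, is *closed* if:

- it contains all nonnegative combinations of its games of equal size;
- whenever $U\in\mathcal G$ has size $M$ and $\phi,\psi:[M]\to[N]$, the game $(x,y)\mapsto U(x\circ\phi,y\circ\psi)$ belongs to $\mathcal G$.

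The second condition lets agents of a larger team fill the seats of a smaller game. Any collection of basic encounters generates a closed class, consisting of their weighted sums over arbitrary groups of agents. Section 6 gives examples.

Let $\mathcal G_N$ be the games in $\mathcal G$ of size $N$ with $\|U\|\le1$. Let $\mathcal G_N^\tau$ be the games $U$ with $\|U-U_0\|\le\tau$ for some $U_0\in\mathcal G_N$. Throughout, $\mathcal G$ is closed.

### 3.3 Learning from Payoff Queries

A learner knows $\mathcal G$ and $N$, adaptively queries exact payoffs $U(z)$, and outputs $\sigma$. It may be randomized, centralized and computationally unbounded. This covers PSRO and FXP whenever their responses are learned from simulated games.

**Definition 2 (Optimal Exploitability).** A learner *achieves $\alpha$ with tolerance $\tau>0$* if, for all large $N$, it uses $2^{o(N)}$ queries and has expected exploitability at most $\alpha$ on every game in $\mathcal G_N^\tau$. Let $e^*(\mathcal G)$ be the infimum of the values achieved with some positive tolerance.

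The tolerance may be any positive constant. Section 6 shows that it cannot be dropped.

## 4 A Motivating Example

Take $\mathcal A=\{0,1\}$ and the class of *pairwise games*, whose payoffs are polynomials of degree at most two.

### 4.1 Two Ways to Fail

First let $U(x,y)=f(x)-f(y)$ with $f(x)=\sum_{i\ne j}x_ix_j/(4N(N-1))$. Then $\|U\|=1$, and the all-zero profile is a local NE with exploitability $1/2$. This failure is easy to repair, since any joint exploration reveals the value of action 1.

Now take teams of size four and

$$U(x,y)=\tfrac18\big[(x_1-x_2)(x_3-x_4)-(y_1-y_2)(y_3-y_4)\big].\tag{2}$$

If teammates use a common policy, every advantage is zero. No such policy reveals who should act differently from whom, yet the deviation $(1,0,1,0)$ gains $1/8$ for each team. We show that this second kind of failure is the only unavoidable one.

### 4.2 Camouflage

A *marked game* $I=(U,c,z^*)$ consists of a game $U\in\mathcal G_M$ of any size $M$, a *role* $c_i$ for each agent, and a *target* $z^*=(x^*,y^*)$. The two teams use disjoint sets of roles. A product policy is *role-symmetric* if agents with the same role have the same policy. For such a policy $\pi=(\pi^1,\pi^2)$, put

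$$\Gamma_I(\pi)=U(x^*,\pi^2)-U(\pi^1,y^*).$$

The *gap* of $I$ is the minimum of $\Gamma_I$ over role-symmetric policies.

**Definition 3 (Camouflage).** A marked game is *$\tau$-camouflaged* if

$$|g_i(\pi;a,a')-g_j(\pi;a,a')|\le\tau$$

for all $i,j$ with the same role, all role-symmetric $\pi$, and all $a,a'$. Let $\gamma_\tau$ be the supremum of the gaps of such games. The *camouflage gap* is $\gamma(\mathcal G)=\inf_{\tau>0}\gamma_\tau$.

The numbers $\gamma_\tau$ lie in $[0,1]$ and increase with $\tau$. Game (2), with one role per team, is $0$-camouflaged and has gap $1/4$.

**Theorem 1.** *Let $0<\tau<\tau'$.*

*(a) If a learner achieves $\alpha$ with tolerance $\tau'$, then $\gamma_\tau\le\alpha$. More precisely, for each $\alpha<\gamma_\tau$, expected exploitability $\alpha$ on $\mathcal G_N^{\tau'}$ requires $e^{\Omega(N)}$ queries for infinitely many $N$.*

*(b) Suppose an algorithm is given either team and any explicit opposing strategy. Suppose that, for all large $N$ and all games in $\mathcal G_N^{\tau'}$, it uses $2^{o(N)}$ queries and returns a response whose expected shortfall from the best response is at most $\alpha$. Then $\gamma_\tau\le2\alpha$.*

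All proofs are in Appendix A.

## 5 Method

### 5.1 Self-Play with a Shared Signal

Fix a number of rounds $T$. Each agent keeps a *belief* $p_i\in\Delta(\mathcal A)$. To choose a role, it draws $kT$ samples from $p_i$ and records its team and their empirical distribution. Let $C$ be the finite set of possible roles and $\hat p_c$ the distribution recorded in role $c$. The probability $P_i(c\mid p_i)$ of drawing $c$ is a polynomial in $p_i$.

A *signal* $\omega\in\Omega=\Delta(\mathcal A)^C$ recommends a policy to each role. Under $\omega$, agent $i$ plays

$$\pi_i^\omega(p_i)=\sum_cP_i(c\mid p_i)\,\omega_c.$$

Write $\pi^\omega(p)$ for the resulting product policy. A *rule* has three parts:

- an execution distribution $\nu$ on $\Omega$;
- for each role $c$ and action $b$, a training distribution $\rho_{c,b}$ on triples $(\omega,a,a')$;
- for each $c$ and $b$, a bonus $\beta_{c,b}\in[-1,1]$.

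The *score* of action $b$ is

$$S_i(p)(b)=\sum_cP_i(c\mid p_i)\Big[\beta_{c,b}+\int g_i(\pi^\omega(p);a,a')\,d\rho_{c,b}(\omega,a,a')\Big].\tag{3}$$

It lies in $[-2,2]$ when $\|U\|\le1$. It uses only the agent's own belief and its own Q-values under the current policies of both teams. Let $\sigma_j(p)$ be team $j$'s part of $\pi^\omega(p)$ with $\omega\sim\nu$. Both teams see the training signal, while each draws its execution signal privately.

> **Algorithm 1: Self-Play with a Shared Signal**
>
> **Input:** a rule and $T$. Set $\eta=\sqrt{(\ln k)/T}$.
>
> **For** $t=1,\dots,T$, each agent $i$:
> 1. sets $p_i^t(b)\propto\exp\big(\eta\sum_{r<t}v_i^r(b)\big)$;
> 2. obtains an estimate $v_i^t$ of $S_i(p^t)$.
>
> **Output:** $\sigma_j=\frac1T\sum_t\sigma_j(p^t)$ for $j=1,2$.

The central lemma bounds the gain of any joint deviation by a sum of individual regrets.

**Lemma 1.** *For every $\tau\in(0,1]$ and $T$, there is a rule such that, for all $N$, $U\in\mathcal G_N$, belief profiles $p$ and joint actions $z^*=(x^*,y^*)$,*

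$$U(x^*,\sigma_2(p))-U(\sigma_1(p),y^*)\le\gamma_\tau+\frac{4}{\tau\sqrt T}+\frac{2}{\tau n}\sum_i\big[S_i(p)(z_i^*)-\langle p_i,S_i(p)\rangle\big].\tag{4}$$

**Theorem 2 (Universality).** *Use the rule of Lemma 1. For every $N$ and $U\in\mathcal G_N$, if $\|v_i^t-S_i(p^t)\|_\infty\le\delta\le1$ for all $i,t$, then Algorithm 1 satisfies*

$$e_U(\sigma)\le\gamma_\tau+\frac{16}{\tau}\sqrt{\frac{\ln k}{T}}+\frac{4\delta}{\tau}.\tag{5}$$

*Moreover, $e^*(\mathcal G)=\gamma(\mathcal G)$. For each fixed $\varepsilon>0$, Algorithm 1 achieves $e^*(\mathcal G)+\varepsilon$ with positive tolerance and $O(N\log N)$ payoff queries.*

In particular, suppose any learner achieves $\alpha$ with tolerance $\tau\le1$. Then $\gamma_{\tau/2}\le\alpha$ by Theorem 1, so SP with exact scores reaches

$$\alpha+\frac{32}{\tau}\sqrt{\frac{\ln k}{T}}$$

on $\mathcal G_N$ for every $N$. It uses no restart and no frozen opponent.

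### 5.2 Removing Local Nash Equilibria

Algorithm 1 modifies the agents' updates. We can instead keep ordinary policy gradient and modify the policy class.

An *architecture* consists of a box $\Theta\subset\mathbb R^d$, a smooth policy $\pi(\cdot\mid\theta_i,\zeta)$ for each team, and training and execution distributions for a shared signal $\zeta$. Each agent has its own parameter $\theta_i\in\Theta$. Define

$$F(\theta)=n\,\mathbb E_{\zeta\sim\text{training}}\,U\big((\pi(\cdot\mid\theta_i,\zeta))_i\big),\qquad W(\theta)=F(\theta)-\frac12\sum_is_i|\theta_i|^2.$$

Agent $i$ maximizes $s_iW$, which amounts to maximizing its team's payoff with weight decay. Let $\sigma(\theta)$ be the pair of team strategies under the execution distribution.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a dimension $d=d(\mathcal G,\varepsilon)$ with the following property. For every $L\ge0$ there is an architecture of dimension $d$ such that, for all $N$ and all $U\in\mathcal G_N$ with $L(U)\le L$:*

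*(a) $W$ is strongly concave in team 1's joint parameters and strongly convex in team 2's. It has a unique local NE $\theta^*$, and*

$$e_U(\sigma(\theta^*))\le e^*(\mathcal G)+\varepsilon.$$

*(b) For every step size $\xi\in(0,1]$ and every initialization, the simultaneous updates*

$$\theta_i\leftarrow\mathrm{Proj}_\Theta(\theta_i+\xi s_i\nabla_iW(\theta))$$

*converge linearly to $\theta^*$. With $\xi=1$, they reach exploitability $e^*(\mathcal G)+2\varepsilon$ in $O_{\mathcal G,\varepsilon}(\log(L+2))$ steps.*

*(c) If $\theta$ is random and no agent gains more than $\delta$ in expected $s_iW$ by switching to a fixed parameter, then $\mathbb E|\theta-\theta^*|^2\le8n\delta$.*

Taking $L=4N$ covers all of $\mathcal G_N$. Part (c) excludes other mixed or coarse correlated equilibria. It also shows that any no-regret SP algorithm on $W$ converges to $\theta^*$ in time-averaged mean square. In the language of [1], every initialization is good.

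The parameter scales in the construction decay geometrically with $T$. Part (b) is therefore a statement about exact gradients, while Algorithm 1 is the version that is efficient in samples.

### 5.3 Connections to PSRO and FXP

PSRO and FXP rely on being able to learn team best responses. By Theorems 1(b) and 2, this ability already implies that SP works.

**Corollary 1.** *If best responses can be learned with error $\alpha$ and positive tolerance, as in Theorem 1(b), then $e^*(\mathcal G)\le2\alpha$. Hence Algorithm 1 and the architecture of Theorem 3 come arbitrarily close to exploitability $2\alpha$.*

A counter population remains useful when the class is unknown, because it can select among candidate strategies. Call $\mathcal G$ *closed under freezing* if $U\in\mathcal G$ implies that $(x,y)\mapsto U(x,y^\circ)$ and $(x,y)\mapsto U(x^\circ,y)$ belong to $\mathcal G$ for all fixed $x^\circ,y^\circ$.

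> **Algorithm 2: Cross-Play with Role Splitting**
>
> **Input:** $T$ and $L$. Set $\delta=1/(3T)$ and $m=\lceil k(L+1)/\delta\rceil$. Let $\mathcal P_0$ be the partition into two teams.
>
> Let $\Pi_t=\Pi_t^1\times\Pi_t^2$ denote the product policies that are constant on blocks of $\mathcal P_t$ and have probabilities in $\frac1m\mathbb Z$.
>
> **For** $t=0,\dots,2T-1$: form $\mathcal P_{t+1}$ by splitting each block according to the values $\lfloor g_i(\pi;a,a')/\delta\rfloor$ for $\pi\in\Pi_t$ and $a,a'\in\mathcal A$.
>
> **Output:** for each team $j$, a mixture over the main population $\Pi_T^j$ with the best worst-case payoff against the counter population $\Pi_{2T}^{3-j}$.

**Theorem 4.** *Let $\mathcal G$ also be closed under freezing. For every $N$, every $U\in\mathcal G_N$ with $L(U)\le L$, and every $\tau\in(0,1]$, Algorithm 2 satisfies*

$$e_U(\sigma)\le2\gamma_\tau+\frac{44}{\tau}\sqrt{\frac{\ln k}{T}}.$$

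*It evaluates payoffs and Q-functions at a number of product policies bounded in terms of $k,T,L$ alone.*

As $T$ grows, this one algorithm approaches $2e^*(\mathcal G)$ on all such classes simultaneously. Our bound on its population size is a tower of height $O(T)$.

## 6 Applications

Theorem 2 turns the design of a learning algorithm into the task of bounding a gap.

**Proposition 1.** *The following classes are closed and have the stated properties.*

*(a) For binary pairwise games, $e^*=1/4$.*

*(b) For binary games in which each team's payoff is supermodular in its own joint action, $e^*=0$.*

*(c) For games on $\mathcal A=\{-1,1\}$ with $U(-x,y)=U(x,-y)=-U(x,y)$, we have $e^*=0$. Nevertheless, at every positive tolerance, learning best responses with any fixed error below $1/24$ requires exponentially many queries.*

Part (a) shows that suitable SP improves on the local NE of Section 4.1 by a factor of two, and that no robust subexponential learner does better.

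It also shows why a tolerance is needed. An exactly pairwise game can be read off with $O(N^2)$ queries and then solved by brute force. On game (2), however, Algorithm 1 with exact scores keeps teammates' beliefs equal under every rule, so its exploitability is at least $1/4$.

Part (b) can also be obtained from [18]. After rescaling, it includes the motivating game of [1] when $C\le N\epsilon$ in their notation. Against each fixed opponent, that payoff is a linear function plus a nonnegative multiple of the indicator of the all-zero or the all-one action.

Part (c) shows that the converse of Corollary 1 fails. A global NE can be easy to find even when the best-response problem used by PSRO is hard.

## 7 Conclusion

For closed classes of bounded-influence team games, camouflage is the only obstruction to robustly learning a global NE. Self-play with a shared signal approaches the resulting threshold in a number of rounds independent of team size. A suitable architecture removes all other local NEs. It remains open whether an algorithm that does not know the class can obtain comparable guarantees with a population of practical size.

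## A Full Proof of Theorems

We use four standard facts.

- **Multiplicative weights** [23, Theorem 2.2]. If $v^t\in[-3,3]^{\mathcal A}$ and $p^t\propto\exp(\eta\sum_{r<t}v^r)$, then $\sum_{t\le T}(v^t(b)-\langle p^t,v^t\rangle)\le(\ln k)/\eta+9\eta T/2$ for every $b$.
- **Hoeffding's inequality.** The mean of $r$ samples in $[0,1]$, drawn independently or without replacement, deviates from its expectation by more than $h$ with probability at most $2e^{-2rh^2}$.
- **McShane's extension theorem.** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.
- **Sion's minimax theorem.** Minimum and maximum commute for a function on a product of compact convex sets that is affine and continuous in each argument.

Write $\mathbf 1_a$ for the point mass at $a$.

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $(U,c,z^*)$ be $\tau$-camouflaged, with size $M$ and gap $\gamma$. Let $\tau'>\tau$ and $\varepsilon>0$. For every multiple $N$ of $M$, there are a fixed game $V$, a random game $\tilde U\in\mathcal G_N^{\tau'}$ and a number $p_N=e^{-\Omega(N)}$ such that:*

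1. *all payoffs of $V$ and $\tilde U$ lie in one fixed interval of length 2;*
2. *$\Pr[\tilde U(z)\ne V(z)]\le p_N$ for every fixed $z$;*
3. *$\mathbb E\,e_{\tilde U}(\sigma)\ge\gamma-\varepsilon-3p_N$ for every fixed $\sigma$.*

*Proof.* Call the $2M$ agents of $U$ *seats*, and write $N=Mr$. Publicly assign to each role $r$ agents for each of its seats. Within each role, secretly and uniformly partition these agents into blocks $B_j$ of size $r$, one for each seat $j$.

Let $q_j(z)$ be the empirical action distribution in $B_j$. For any product policy $q$ of the seats, let $\bar q_j$ be the average of $q_l$ over seats $l$ with the role of $j$. Define

$$U_0(z)=U(q(z)),\qquad V(z)=U(\bar q(z)).$$

The game $V$ does not depend on the secret partition. The game $U_0$ averages $U$ over all ways of filling each seat $j$ from $B_j$, so it belongs to $\mathcal G$. One agent changes $U_0$ by at most $1/(2Mr)=1/n$. Thus $U_0\in\mathcal G_N$.

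Put $D(q)=U(q)-U(\bar q)$. Let $J$ be the set of seats with the role of $j$. The derivative of $D$ in coordinate $q_j$ along $\mathbf 1_a-\mathbf 1_{a'}$ is

$$\frac{s_j}{2M}\Big[g_j(q;a,a')-\frac1{|J|}\sum_{l\in J}g_l(\bar q;a,a')\Big].$$

At $q=\bar q$, the bracket has absolute value at most $\tau$. By (1), there is a positive $\delta\le\min(1/2,\varepsilon/3)$, independent of $N$, such that it is at most $\tau'$ in absolute value on the convex set

$$K=\{q:\mathrm{TV}(q_j,\bar q_j)\le\delta\text{ for all }j\}.$$

Also $|D|\le\delta$ on $K$.

Call $z$ *balanced* if $q(z)\in K$. For balanced $z,z'$, the difference $q(z')-q(z)$ has one term $(\mathbf 1_{z_i'}-\mathbf 1_{z_i})/r$ for each agent whose action changes. Integrating along the segment between them shows that $D(q(\cdot))$ is $(\tau'/n)$-Lipschitz in Hamming distance on balanced joint actions.

Extend this function to all joint actions with the same constant, and truncate it to $[-\delta,\delta]$. Call the result $H$ and set $\tilde U=U_0-H$. Then $\tilde U\in\mathcal G_N^{\tau'}$, property 1 holds, and $\tilde U=V$ on balanced joint actions. By Hoeffding's inequality and a union bound, a fixed $z$ is unbalanced with probability at most $p_N=e^{-\Omega(N)}$. This gives property 2.

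Let $(X^*,Y^*)$ assign action $z_j^*$ to every agent of $B_j$. If $z=(x,y)$ is balanced, then (1) gives

$$\tilde U(X^*,y)-\tilde U(x,Y^*)\ge\Gamma_I(\bar q(z))-3\delta\ge\gamma-\varepsilon.$$

Otherwise the left side is at least $-2$. Averaging over $z\sim\sigma_1\times\sigma_2$ and the partition proves property 3. ∎

*Proof of Theorem 1.* (a) Fix the learner's random bits and run it on $V$. Its at most $Q$ queries and its output do not depend on $\tilde U$. With probability at least $1-Qp_N$, its run on $\tilde U$ is identical. Its expected exploitability is therefore at least

$$\gamma-\varepsilon-3p_N-2Qp_N.$$

Average over the random bits. Choosing $\gamma$ close to $\gamma_\tau$ and $\varepsilon$ small proves both statements.

(b) Let $\sigma^\circ$ be a global NE of $V$. Run the algorithm on $V$ against $\sigma_2^\circ$ and against $\sigma_1^\circ$, obtaining $\hat x$ and $\hat y$. The sum of their shortfalls in $\tilde U$ is

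$$e_{\tilde U}(\sigma^\circ)-\big[\tilde U(\hat x,\sigma_2^\circ)-\tilde U(\sigma_1^\circ,\hat y)\big].$$

With $V$ in place of $\tilde U$, the bracket is nonpositive. By properties 1 and 2, its expectation is thus at most $4p_N$. The runs on $\tilde U$ differ from those on $V$ with probability at most $2Qp_N=o(1)$. Property 3 now gives $2\alpha\ge\gamma-\varepsilon-o(1)$. ∎

### A.2 Proof of Lemma 1

Consider marked games with roles in $C$. Identify $\omega\in\Omega$ with the role-symmetric policy $(\omega_{c_i})_i$. An agent's *type* is $(c_i,z_i^*)$. Define

$$\mu_{c,b}=\frac1n\,\#\{i\text{ of type }(c,b)\},\qquad h_{c,b}(\omega,a,a')=\frac1n\sum_{i\text{ of type }(c,b)}g_i(\omega;a,a').$$

Put $\mu_c=\sum_b\mu_{c,b}$ and $h_c=\sum_bh_{c,b}$. We call $(\Gamma_I,\mu,h)$ the *data* of $I$.

**Step 1: mixing and symmetrizing.** Any rational convex combination of data is the data of a marked game. Indeed, let $I_j$ have size $N_j$ and rational weight $w_j$. Choose $N$ so that each $w_jN/N_j$ is an integer, and take that many disjoint copies of $I_j$. Add the payoffs of all copies, multiplying each copy of $I_j$ by $N_j/N$. The result lies in $\mathcal G_N$, each agent retains its advantages, and the data are averaged with weights $w_j$.

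We may also average a game over all permutations of agents that preserve types. This stays in $\mathcal G_N$ and preserves $\Gamma_I$. At role-symmetric policies, it gives every agent of type $(c,b)$ the advantage $h_{c,b}/\mu_{c,b}$.

**Step 2: a large gap forces visible differences.** Set

$$E_{c,b}=|\mu_{c,b}-\hat p_c(b)\mu_c|+\|h_{c,b}-\hat p_c(b)h_c\|_\infty,\qquad E(I)=\sum_{c,b}E_{c,b}.$$

We claim that

$$\min_\omega\Gamma_I(\omega)\le\gamma_\tau+\frac2\tau E(I).\tag{6}$$

For a nonempty role, $\|h_c/\mu_c\|_\infty\le1$, and so

$$\|h_{c,b}-\mu_{c,b}h_c/\mu_c\|_\infty\le E_{c,b}.$$

Call a nonempty type *good* if $E_{c,b}\le\tau\mu_{c,b}/2$, and *bad* otherwise. Bad types have total mass at most $2E(I)/\tau$. For a good type, $h_{c,b}/\mu_{c,b}$ is within $\tau/2$ of $h_c/\mu_c$.

We now change the targets of the bad agents. Let $\mu_c^+$ be the good mass in role $c$, and let $h_c^-$ be the sum of $h_{c,b}$ over its bad types. If $\mu_c^+=0$, give the whole role one fixed target. Otherwise choose a good type $(c,b)$ with probability $\mu_{c,b}/\mu_c^+$, and give target $b$ to all bad agents of the role.

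Every outcome changes $\Gamma_I$ by at most $2E(I)/\tau$. The probabilities are rational, so Step 1 realizes the mixture of the outcomes as one marked game. In a role with $\mu_c^+>0$, only the good types remain, and their new averages are

$$\frac{h'_{c,b}}{\mu'_{c,b}}=\frac{\mu_c^+}{\mu_c}\,\frac{h_{c,b}}{\mu_{c,b}}+\frac{h_c^-}{\mu_c}.$$

These differ from one another by at most $\tau$. Every other nonempty role has a single type. Symmetrizing therefore produces a $\tau$-camouflaged game with gap at least $\min\Gamma_I-2E(I)/\tau$. This proves (6).

**Step 3: one rule for all games.** The rules $R=(\nu,\rho,\beta)$ form a compact convex set, with the weak topology on probability measures. Define

$$\Phi(R,I)=\int\Gamma_I\,d\nu-\frac2\tau\sum_{c,b}\Big[\beta_{c,b}\big(\mu_{c,b}-\hat p_c(b)\mu_c\big)+\int\big(h_{c,b}-\hat p_c(b)h_c\big)\,d\rho_{c,b}\Big].$$

This is bounded, affine and continuous in $R$, and linear in the data of $I$. The functions $h_{c,b}$ change sign when $a$ and $a'$ are exchanged. Hence, by (6),

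$$\min_R\Phi(R,I)=\min_\omega\Gamma_I(\omega)-\frac2\tau E(I)\le\gamma_\tau.$$

Take finitely many marked games $I_j$. By Step 1, $\min_R\sum_jw_j\Phi(R,I_j)\le\gamma_\tau$ for all rational probability vectors $w$. By continuity, this holds for all probability vectors. The minimax theorem gives one rule with $\Phi(R,I_j)\le\gamma_\tau$ for every $j$.

The closed sets $\{R:\Phi(R,I)\le\gamma_\tau\}$ thus have the finite intersection property. By compactness, some rule belongs to all of them, for games of all sizes at once.

**Step 4: individual scores.** For this rule, put

$$\ell_i(b)=\beta_{c_i,b}+\int g_i(\omega;a,a')\,d\rho_{c_i,b}.$$

Regrouping $\Phi(R,I)\le\gamma_\tau$ by agents gives

$$\int\Gamma_I\,d\nu\le\gamma_\tau+\frac{2}{\tau n}\sum_i\big[\ell_i(z_i^*)-\langle\hat p_{c_i},\ell_i\rangle\big].$$

Draw the roles independently from $P_i(\cdot\mid p_i)$ and take expectations. The left side becomes the left side of (4), and $\mathbb E\ell_i=S_i(p)$. Finally, $\|\ell_i\|_\infty\le2$ and

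$$\mathbb E\|\hat p_{c_i}-p_i\|_1\le\sum_b\sqrt{\frac{p_i(b)}{kT}}\le\frac1{\sqrt T}.$$

Replacing $\hat p_{c_i}$ by $p_i$ therefore costs at most $4/(\tau\sqrt T)$, which proves (4). ∎

### A.3 Proof of Theorem 2

The estimates lie in $[-3,3]$. The multiplicative-weights bound gives, for every $i$ and $b$,

$$\frac1T\sum_t\big[S_i(p^t)(b)-\langle p_i^t,S_i(p^t)\rangle\big]\le\frac{11}{2}\sqrt{\frac{\ln k}{T}}+2\delta.$$

Average (4) over $t$ and maximize over $z^*$. Since $11+4/\sqrt{\ln2}<16$, we obtain (5).

Theorem 1(a) gives $e^*\ge\gamma$. For the reverse inequality, fix $\varepsilon\in(0,1)$. Choose $\tau$ with $\gamma_\tau\le\gamma+\varepsilon/4$, choose $T$ so that the middle term of (5) is at most $\varepsilon/4$, and put $\delta=\varepsilon\tau/36$. Suppose $\|U-U_0\|\le\delta$ with $U_0\in\mathcal G_N$. The scores of $U$ and $U_0$ differ by at most $\delta$.

Two payoff queries give a bounded unbiased sample of a score (3): draw the role, the triple and the other agents' actions, and compare $a$ with $a'$. With $O(\log N)$ samples per score, all $nkT$ estimates are within $\delta$ of the scores of $U$, except with probability $\varepsilon/8$.

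On this event, apply (5) to $U_0$ with error $2\delta$. It gives

$$e_U(\sigma)\le\gamma+\varepsilon/2+8\delta/\tau+\delta\le\gamma+3\varepsilon/4.$$

Since $e_U\le2$ always, the expected exploitability is at most $\gamma+\varepsilon$. The algorithm has tolerance $\delta$ and uses $O(N\log N)$ queries. ∎

### A.4 Proof of Theorem 3

The idea is to make each agent's parameters report its $T$ score vectors. Earlier reports receive much larger training weights, so an agent gains little by distorting them to influence later rounds.

Choose $\tau\in(0,1]$ with $\gamma_\tau\le e^*+\varepsilon/3$. Choose $T$ so that the middle term of (5) is at most $\varepsilon/3$, and put $\delta_0=\varepsilon\tau/12$. Take the rule of Lemma 1. Below, $B$ denotes constants that depend only on $k$ and $T$.

**The architecture.** For $\kappa\in(0,1/2)$, to be fixed later, put

$$w_t=\kappa^{2t},\qquad\lambda_t^2=\frac{\kappa w_t}{6k|C|}.$$

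Parameters have the form $\theta_i=(\lambda_tu_i^t)_{t\le T}$ with $u_i^t\in[-3,3]^{\mathcal A}$, so $d=kT$. Write $\bar\beta_i(p_i)(b)=\sum_cP_i(c\mid p_i)\beta_{c,b}$, and define recursively

$$p_i^t\propto\exp\Big(\eta\sum_{r<t}v_i^r\Big),\qquad v_i^t=u_i^t+\bar\beta_i(p_i^t).$$

Thus $p_i^t$ is a smooth function of $u_i^1,\dots,u_i^{t-1}$, with first and second derivatives bounded by $B$.

At execution, the signal is $(t,\omega)$, with $t$ uniform in $[T]$ and $\omega\sim\nu$. Agent $i$ plays $\pi_i^\omega(p_i^t)$.

In training, the signal selects phase $t$ with probability $w_t$. It then draws $c\in C$ and $b\in\mathcal A$ uniformly, and $(\omega,a,a')\sim\rho_{c,b}$. Agent $i$ plays

$$\pi_i=(1-\kappa)\pi_i^\omega(p_i^t)+\kappa\Big[\frac{\mathbf 1_a+\mathbf 1_{a'}}2+\frac{P_i(c\mid p_i^t)\,u_i^t(b)}6(\mathbf 1_a-\mathbf 1_{a'})\Big].\tag{7}$$

This is a probability distribution because $|u_i^t(b)|\le3$. With the remaining probability $1-\sum_tw_t$, all agents play uniformly.

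**The Hessian is small.** Move $\theta$ in a direction $\vartheta$, and put $Y_i=|\vartheta_i|/\lambda_t$. Then $u_i^t$ moves at speed at most $Y_i$. The earlier coordinates together move at speed at most $\kappa Y_i$, because $\lambda_t=\kappa\lambda_{t-1}$. Formula (7) is affine in $u_i^t$ with a coefficient proportional to $\kappa$. Therefore, in phase $t$,

$$\|\dot\pi_i\|_1\le B\kappa Y_i,\qquad\|\ddot\pi_i\|_1\le B\kappa^2Y_i^2.$$

The vectors $\dot\pi_i$ and $\ddot\pi_i$ have coordinate sum zero. By multilinearity and the symmetry of $L_{ij}$, the second derivative of $nU(\pi)$ has absolute value at most

$$\sum_{i\ne j}L_{ij}\|\dot\pi_i\|_1\|\dot\pi_j\|_1+\sum_i\|\ddot\pi_i\|_1\le B(L+1)\kappa^2\,\frac{|\vartheta|^2}{\lambda_t^2}.$$

Multiply by $w_t$ and sum over phases. Since $w_t/\lambda_t^2=6k|C|/\kappa$, we get

$$\|\nabla^2F\|_{\mathrm{op}}\le B(L+1)\kappa.\tag{8}$$

**The gradient reports the scores.** Phases before $t$ do not depend on $u_i^t$. By (7), phase $t$ contributes

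$$\lambda_t^2\sum_cP_i(c\mid p_i^t)\int g_i(\pi;a,a')\,d\rho_{c,b}$$

to $s_i\,\partial F/\partial u_i^t(b)$. Each $\pi_j$ is within total variation $\kappa$ of $\pi_j^\omega(p_j^t)$. By (1), replacing $\pi$ with $\pi^\omega(p^t)$ changes the sum over $c$ by at most $\kappa L$. Later phases contribute at most $B\sum_{r>t}w_r\le B\kappa\lambda_t^2$ in absolute value. Consequently, for the coordinate $\theta_i^t(b)=\lambda_tu_i^t(b)$,

$$\Big|\frac{s_i}{\lambda_t}\frac{\partial F}{\partial\theta_i^t(b)}-\big[S_i(p^t)(b)-\bar\beta_i(p_i^t)(b)\big]\Big|\le B(L+1)\kappa.\tag{9}$$

Fix $\kappa=\delta_0/(B(L+1))$, with $B\ge1$ large enough for both (8) and (9). Then the right side of (9) is at most $\delta_0$, and $\|\nabla^2F\|_{\mathrm{op}}\le1/4$.

**Part (a).** The Hessian bound gives strong concavity and convexity of $W$. Local NEs are therefore exactly the solutions of

$$\theta_i=\mathrm{Proj}_\Theta(s_i\nabla_iF(\theta))\quad\text{for all }i.$$

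The right side defines a $1/4$-contraction, so there is a unique solution $\theta^*$.

The square bracket in (9) lies in $[-1,1]$, so the projection is inactive. At $\theta^*$, (9) thus says that $\|v_i^t-S_i(p^t)\|_\infty\le\delta_0$ for all $i,t$. The beliefs form a valid run of Algorithm 1, whose output is $\sigma(\theta^*)$. Inequality (5) gives exploitability at most $e^*+\varepsilon$.

**Part (b).** The update is

$$\theta_i\leftarrow\mathrm{Proj}_\Theta\big((1-\xi)\theta_i+\xi s_i\nabla_iF(\theta)\big).$$

It fixes $\theta^*$ and contracts distances by a factor $1-3\xi/4$. The initial distance is at most $6\sqrt{nkT}$. By (1) and the smoothness of the execution policy,

$$|e_U(\sigma(\theta))-e_U(\sigma(\theta^*))|\le\frac{B\,|\theta-\theta^*|}{\lambda_T\sqrt n}.$$

Since $\log(1/\lambda_T)=O_{\mathcal G,\varepsilon}(\log(L+2))$, the stated number of steps suffices.

**Part (c).** Put $\Delta=\theta-\theta^*$. The gain of agent $i$ from switching to $\theta_i^*$ is

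$$\frac12|\Delta_i|^2+\langle\theta_i^*,\Delta_i\rangle-\int_0^1\big\langle s_i\nabla_iF(\theta_i^*+h\Delta_i,\theta_{-i}),\Delta_i\big\rangle\,dh.$$

We have $\theta_i^*=s_i\nabla_iF(\theta^*)$. The gradient in the integral is within $(1-h)|\Delta_i|/4$ of $s_i\nabla_iF(\theta)$. Hence the gain is at least

$$\frac38|\Delta_i|^2-|\nabla_iF(\theta)-\nabla_iF(\theta^*)|\,|\Delta_i|.$$

By Cauchy–Schwarz and the Hessian bound, these gains sum to at least $|\Delta|^2/8$. Taking expectations proves (c). ∎

### A.5 Proof of Theorem 4

Call a profile of policies or beliefs *$t$-constant* if it is constant on the blocks of $\mathcal P_t$. A $t$-constant policy can be rounded into $\Pi_t$ with total variation error at most $k/m$ per agent. By (1), rounding changes each advantage by at most $\delta$. Thus $U$ has the following property for $0\le t<2T$:

$(\ast_t)$ At every $t$-constant policy, agents in the same block of $\mathcal P_{t+1}$ have advantages within $3\delta$ of each other.

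Put

$$\alpha=\gamma_\tau+\frac{16}\tau\sqrt{\frac{\ln k}T}+\frac{13\delta}\tau.$$

**Claim.** If $U'\in\mathcal G_N$ satisfies $(\ast_t)$ for $t_0\le t<t_0+T$, then some pair of mixtures over $\Pi_{t_0+T}^1$ and $\Pi_{t_0+T}^2$ has exploitability at most $\alpha$ in $U'$.

To prove the claim, run Algorithm 1 on $U'$ with the rule of Lemma 1. In round $t$, give each agent the score of a fixed representative of its block in $\mathcal P_{t_0+t}$. By induction, $p^t$ is $(t_0+t-1)$-constant, and hence so is every $\pi^\omega(p^t)$. By (3) and $(\ast_{t_0+t-1})$, the score error is at most $3\delta\le1$. Apply (5) and round the output policies, which costs at most another $\delta$. This proves the claim.

Applying the claim to $U$ with $t_0=0$ gives a pair $\sigma^\circ$ over the main populations with $e_U(\sigma^\circ)\le\alpha$. The output $\sigma$ of Algorithm 2 is at least as good against the counter populations, so

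$$\max_{\pi^1\in\Pi_{2T}^1}U(\pi^1,\sigma_2)-\min_{\pi^2\in\Pi_{2T}^2}U(\sigma_1,\pi^2)\le\alpha.\tag{10}$$

Next let $U'(x,y)=U(x,\sigma_2)+U(\sigma_1,y)$. Closure under freezing gives $U'\in\mathcal G$. Each agent affects only one of the two terms, so $\|U'\|\le1$.

For $t\ge T$, the advantages of $U'$ at a $t$-constant policy are averages of advantages of $U$ at $t$-constant policies. Thus $U'$ satisfies $(\ast_t)$ for $T\le t<2T$. The claim gives a pair $\sigma'$ over the counter populations with

$$\alpha\ge e_{U'}(\sigma')=e_U(\sigma)-\big[U(\sigma_1',\sigma_2)-U(\sigma_1,\sigma_2')\big].$$

By (10), the bracket is at most $\alpha$. Hence $e_U(\sigma)\le2\alpha$, and substituting $\delta=1/(3T)$ gives the stated bound.

Finally,

$$|\Pi_t|\le(m+1)^{k|\mathcal P_t|},\qquad|\mathcal P_{t+1}|\le|\mathcal P_t|\,(2/\delta+2)^{k^2|\Pi_t|}.$$

Starting from $|\mathcal P_0|=2$, these bounds depend only on $k,T,L$. ∎

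### A.6 Proof of Proposition 1

Each defining property is preserved by nonnegative sums and by identifying, permuting or adding variables within a team. So the classes are closed.

**(a)** Game (2) gives $\gamma\ge1/4$. For the upper bound, take a $\tau$-camouflaged game. Let each role play the empirical distribution of its targets, and call this policy $\pi$. Write $g_i(\cdot\,;b,\pi_i)=\sum_a\pi_i(a)g_i(\cdot\,;b,a)$.

The payoff is quadratic along the segment from $\pi$ to $(x^*,\pi^2)$, so the trapezoid rule for its derivative is exact:

$$U(x^*,\pi^2)-U(\pi)=\frac1{2n}\sum_{i\in\text{team 1}}\big[g_i(\pi;x_i^*,\pi_i)+g_i((x^*,\pi^2);x_i^*,\pi_i)\big].$$

If the first terms all used the advantage function of one representative of the role, they would sum to zero over that role. Their role average is therefore at most $\tau$. The second term is at most $1-\pi_i(x_i^*)$, whose role average is $1-\|\pi_i\|_2^2\le1/2$.

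Adding the same bound for team 2 gives $\Gamma_I(\pi)\le\tau/2+1/4$. Thus $e^*=\gamma=1/4$.

**(b)** Take a $\tau$-camouflaged game, and let $p_c$ be the fraction of role $c$ with target 1. Define $\sigma_j$ by drawing a uniform threshold in $[0,1]$ and letting role $c$ play 1 exactly when $p_c$ exceeds it.

The function $f=U(\cdot,\sigma_2)$ is supermodular. Switch team 1's agents from 0 to 1 in any order, and let $d_i$ be the increment of $f$ at agent $i$. Increasing marginal returns give

$$f(x^*)\le f(0)+\sum_{i:x_i^*=1}d_i.$$

Order the roles by decreasing $p_c$, and order agents within a role by independent uniform arrival times. Conditional on $i$'s arrival time, its teammates follow a role-symmetric policy. So $n\,\mathbb Ed_i$ is an average of $i$'s advantages at role-symmetric policies, and the averaging distribution is the same throughout its role. Camouflage gives

$$f(x^*)\le f(0)+\sum_cp_c\sum_{i\text{ of role }c}\mathbb Ed_i+\frac\tau2=U(\sigma_1,\sigma_2)+\frac\tau2,$$

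where $c$ ranges over team 1's roles. Likewise, $U(\sigma_1,y^*)\ge U(\sigma_1,\sigma_2)-\tau/2$. The gap is therefore at most $\tau$, so $e^*=0$.

**(c)** Uniform play by either team makes every payoff zero. Hence $\gamma_\tau=0$ for all $\tau$, and $e^*=0$.

For the lower bound, take the size-six game

$$U=y_1(x_1-x_2)(x_3-x_4)(x_5-x_6)/192.$$

It has $\|U\|=1$. With one role per team, it is $0$-camouflaged. Use the target $x^*=(1,-1,1,-1,1,-1)$, with any $y^*$, in the construction of Lemma 2. Then $V\equiv0$.

Against the all-one opponent, $X^*$ earns at least $1/24-\varepsilon$ in $\tilde U$. By properties 1 and 2 of that lemma, an algorithm making $Q$ queries earns at most $2(Q+1)p_N$ in expectation. Any fixed error below $1/24$ therefore requires $Q=e^{\Omega(N)}$ for large multiples $N$ of six. ∎
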